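# THE ATTAINABLE ACCURACY OF REGULARIZATION METHODS FOR SKEW-SYMMETRIC EQUILIBRIUM PROBLEMS WITH INEXACT VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex skew-symmetric equilibrium problems on the unit ball of $\mathbb R^n$ when the values of the function are known with an error of at most $\delta$. The function has bounded derivatives up to order $p\ge1$ in its second argument, and its gradient in that argument is Lipschitz in the first. Such data determine a point with equilibrium gap $O(\delta)$. We ask what gap can be reached from polynomially many values. Put $\eta=(\sqrt n\,\delta)^{1-1/\max\{p,2\}}$. We prove that, for a constant $C=C(p)$ and any integer $d\ge2$ with $n\ge d^C$ and $\sqrt n\,\delta\le d^{-C}$, every randomized method using at most $2^d-2$ values is likely to leave a gap of at least $d^{-C}\eta$ on some strongly skew-symmetric problem. For small $\sqrt n\,\delta$, we also give a regularized method that uses polynomially many values, reaches the gap $O(\eta\log(1/\eta))$ with high probability, and converges to the normal solution. In the stated range, the best accuracy for a polynomial budget is therefore $\eta$, up to logarithmic factors. This separates equilibrium programming from convex minimization, where the accuracy $O(n\delta)$ is attainable.

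**Key words.** Equilibrium programming; ill-posed problem; skew symmetry; stabilization method; inexact values; lower complexity bound

## 1. Introduction.

Equilibrium programming gives a common form to minimization problems, saddle-point problems, variational inequalities and Nash games. Let $\mathbf W$ be a nonempty closed convex subset of the unit ball of $\mathbb R^n$, and let $\Phi(v,w)$ be convex in $w$. An **equilibrium point** is a point $v_*\in\mathbf W$ such that

$$\Phi(v_*,v_*)\le\Phi(v_*,w)\qquad\forall w\in\mathbf W.\tag{1.1}$$

The usual structural assumption is **skew symmetry**:

$$\Phi(w,w)-\Phi(w,v)-\Phi(v,w)+\Phi(v,v)\ge0.\tag{1.2}$$

It is called **strong** if the right side can be replaced by $m\|v-w\|^2$ with a modulus $m>0$.

Suppose that only an approximation $\Phi_\delta$ is available, with

$$|\Phi_\delta(v,w)-\Phi(v,w)|\le\delta.\tag{1.3}$$

The perturbed problem may have no solution. The stabilization method of Antipin and Vasil'ev [2, 3] therefore looks for an approximate equilibrium point of a Tikhonov function:

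$$t_\delta(v_\delta,v_\delta)\le t_\delta(v_\delta,w)+\varepsilon\quad\forall w\in\mathbf W,\qquad t_\delta=\Phi_\delta+\alpha\Omega.\tag{1.4}$$

The customary stabilizer is $\Omega=\langle v,w\rangle$, and Xu [1] proposed $\Omega=-\|v-w\|^2$. We take $\mathbf W$ to be known exactly, so the penalty term used in these papers is absent.

Condition (1.4) is essentially a bound on the **equilibrium gap**

$$\operatorname{Gap}(v)=\Phi(v,v)-\min_{w\in\mathbf W}\Phi(v,w).$$

Indeed, for either stabilizer,

$$\operatorname{Gap}(v_\delta)\le\varepsilon-4\alpha-2\delta\ \Longrightarrow\ (1.4)\ \Longrightarrow\ \operatorname{Gap}(v_\delta)\le\varepsilon+4\alpha+2\delta.\tag{1.5}$$

With $\alpha=\delta$ and $\varepsilon=6\delta$, every equilibrium point satisfies (1.4), and every point satisfying (1.4) has gap at most $12\delta$. The analysis of the stabilization method in [1] takes the point $v_\delta$ as given. Our question is for which parameters it can be found.

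For convex minimization the answer is known. Belloni, Liang, Narayanan and Rakhlin [4] reach the accuracy $O(n\delta)$ with polynomially many values. Risteski and Li [5] show that, for Lipschitz functions and accuracy $\varepsilon$, the largest admissible error is $\max\{\varepsilon^2/\sqrt n,\ \varepsilon/n\}$, up to logarithms. Admissible errors for saddle-point problems and for highly smooth minimization are studied in [6] and [7]. Lower bounds inherited from minimization cannot exclude an accuracy linear in $\delta$. Exponential lower bounds are known for Brouwer fixed points [8, 9], but those problems are not skew-symmetric.

A simple example shows why numerical differentiation need not be the best use of the data. The convex functions

$$\Phi_\pm(v,w)=\tfrac12w^2\pm\delta\sin(w/\sqrt\delta),\qquad |w|\le1,$$

share the approximation $w^2/2$. Their derivatives at zero are $\pm\sqrt\delta$, but the gap at zero is at most $\delta$ for both. In minimization, the uncertainty in the gradient thus does not limit the accuracy.

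The main contribution of this paper is that for skew-symmetric equilibrium problems in high dimension it does. For the class $\mathcal E_p$ of Definition 2.1, which has $p$ bounded derivatives in $w$ and a gradient Lipschitz in $v$, put

$$q=\max\{p,2\},\qquad r=(\sqrt n\,\delta)^{1/q},\qquad \eta=r^{q-1}=\sqrt n\,\delta/r.\tag{1.6}$$

Theorem 2.6 is the lower bound stated in the abstract, and Theorem 3.3 is the upper bound. For example, let $p\le2$ and $\delta=n^{-t}$ with fixed $t>1/2$. Then polynomially many values give the gap $n^{1/4}\sqrt\delta$, up to a logarithm. Improving this by any fixed power of $n$ takes $\exp(n^{\Omega(1)})$ values. No finite order of smoothness restores a linear dependence on $\delta$.

The lower bound is the principal new result. Its proof combines several known devices:

- the game in which the larger number wins, a known obstruction in online learning [12];
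- the binary tree of Fenwick [11];
- a chain of random directions revealed one at a time [10].

We use them to build a function that is exactly convex and skew-symmetric, but whose inexact values force a method to visit every vertex of the tree. The upper bound combines classical gradient estimates [13, 14] with the recursive regularization of Allen-Zhu [15] and of Chen and Luo [16].

| Notation | Description |
|---|---|
| $\mathbf B_R$ | closed Euclidean ball of radius $R$ centered at zero |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_1$ | Euclidean (or operator) norm, and sum of absolute values |
| $\nabla_w$, $D_w^j$ | gradient and $j$-th derivative in the second argument |
| $\Pr$ | Euclidean projection |
| $v_*$ | normal solution, i.e. the equilibrium point of least norm |
| $\Delta$ | difference of the values of a quantity at two points |

*Table 1. Notation.*

## 2. A lower bound for equilibrium problems with inexact values.

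We first construct a strongly monotone operator and then a function $\Phi$ that has this operator as its gradient on the diagonal.

### 2.1. Preliminary considerations.

**Definition 2.1.** *For an integer $p\ge1$, the class $\mathcal E_p$ consists of the functions $\Phi$ on $\mathbf B_2\times\mathbf B_2$ that satisfy (1.2), are convex and $p$ times continuously differentiable in $w$, and obey*

$$\|D_w^j\Phi(v,w)\|\le1\quad(1\le j\le p),\qquad \|\nabla_w\Phi(v,w)-\nabla_w\Phi(v',w)\|\le\|v-v'\|.\tag{2.1}$$

*The **data** are any fixed function $\Phi_\delta$, Borel in $w$, that satisfies (1.3) on $\mathbf B_2\times\mathbf B_2$. A **method** knows $n,p,\delta,\mathbf W$. It chooses pairs $(v,w)$ by measurable, adaptive and possibly randomized rules, receives the values $\Phi_\delta(v,w)$, and returns a point of $\mathbf W$.*

For $p=2$, the conditions (2.1) are a normalized version of the Lipschitz assumptions on the gradient in [1, Section 3].

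Throughout this section, $d\ge2$ is an integer and

$$N=2^d-1,\qquad\sigma=4\sqrt{d/n}.$$

The symbol $\mathcal P$ denotes a bound of the form $d^{C}$, where $C$ depends only on $p$ and may change from line to line. The symbol $\nu$ denotes any quantity with $|\nu|\le\sigma\mathcal P$. We assume that $n$ exceeds a sufficiently large fixed power of $d$. The finitely many quantities $\nu$ below are then smaller than any prescribed negative power of $d$.

For $1\le i\le N$, let $i'$ be obtained from $i$ by replacing its last binary digit 1 with 0. Let $\mathbf 1_0,\dots,\mathbf 1_N$ be the standard basis of $\mathbb R^{N+1}$. Let $D$ be the matrix with columns $\mathbf 1_i-\mathbf 1_{i'}$ for $1\le i\le N$, and let $S_{ij}=\operatorname{sgn}(j-i)$ for $0\le i,j\le N$. Define

$$a(b)=D^{T}S(\mathbf 1_0+Db)=a^0+Ab,\qquad b\in\mathbb R^N.$$

Let $\zeta_j\in\mathbb R^N$ be the indicator vector of the nonzero terms of the sequence $j,j',j'',\dots$. It has at most $d$ ones, all at indices at most $j$, and $D\zeta_j=\mathbf 1_j-\mathbf 1_0$.

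**Proposition 2.2.** *The matrix $A$ is antisymmetric, and*

$$\|a^0\|_1\le d,\qquad\|Ab\|_1\le2d\|b\|_1,\qquad\|A\|\le2d.$$

*If $1\le j\le N$ and $b_i=0$ for all $i\ge j$, then $\langle a(b),b-\zeta_j\rangle=1$.*

*Proof.* The matrix $A=D^TSD$ is antisymmetric because $S$ is. Let $\chi_i$ equal 2 inside the interval $[i',i]$, 1 at its endpoints, and 0 outside. Then $(D^TS\mathbf 1_t)_i=-\chi_i(t)$, so

$$a_i^0=-\chi_i(0),\qquad A_{ij}=\chi_i(j')-\chi_i(j).$$

The intervals $[i',i]$ are dyadic. Hence any two are nested or have disjoint interiors. It follows that $A_{ij}=0$ if the two intervals have no common endpoint, and $|A_{ij}|\le1$ otherwise.

There are $d$ possible lengths, and intervals of the same length are disjoint. So each integer is an endpoint of at most $d$ intervals. This bounds $\|a^0\|_1$ by $d$, and all absolute row and column sums of $A$ by $2d$. The norm estimates follow.

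Finally, the vector $\pi=\mathbf 1_0+Db$ has coordinate sum 1 and is supported on indices less than $j$. Therefore

$$\langle a(b),b-\zeta_j\rangle=\langle S\pi,\pi-\mathbf 1_j\rangle=-(S\pi)_j=1.\qquad\square$$

We now transfer this map to $\mathbb R^n$, where $n$ may be much smaller than $N$. Let $G$ be a matrix whose columns $g_1,\dots,g_N\in\mathbb R^n$ are unit vectors with

$$|\langle g_i,g_j\rangle|\le\sigma\qquad(i\ne j).\tag{2.2}$$

Then, for all $b,\tilde b\in\mathbb R^N$,

$$|\langle Gb,G\tilde b\rangle-\langle b,\tilde b\rangle|\le\sigma\|b\|_1\|\tilde b\|_1.\tag{2.3}$$

Set

$$\mu=d^{-2},\qquad K=16d^4,\qquad\tau=\frac1{8dK},\qquad s=\frac{8d^2}{\tau^2}.$$

For $x\in\mathbf B_d$, define

$$b_i(x)=\operatorname{sgn}\langle g_i,x\rangle\,\big(|\langle g_i,x\rangle|-\tau\big)_+,\qquad h(x)=x-Gb(x),$$

$$f(x)=Ga(b(x))+Kh(x)+\mu x.\tag{2.4}$$

**Proposition 2.3.** *Under (2.2), the following statements hold on $\mathbf B_d$.*

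**1)** *At most $s$ indices satisfy $|\langle g_i,x\rangle|\ge\tau/2$, and $\|a(b(x))\|_1\le\mathcal P$.*

**2)** *The operator $f$ is strongly monotone with modulus $\mu/2$. Its norm and its Lipschitz constant are at most a number $L$ that depends only on $d$, with $1\le L\le\mathcal P$.*

**3)** *If $1\le j\le N$ and $b_i(x)=0$ for all $i\ge j$, then $\langle f(x),x-G\zeta_j\rangle\ge1/4$.*

*Proof.* 1) Suppose there are $m\ge1$ such indices. Add the corresponding vectors $g_i$ with the signs of $\langle g_i,x\rangle$. This gives

$$m\tau/2\le d\sqrt{m+m^2\sigma}.$$

Since $\sigma d^2\le\tau^2/8$, we obtain $m\le s$. Consequently, for any two points,

$$\|\Delta b\|_1\le2s\|\Delta x\|,\qquad\|\Delta a\|_1\le4ds\|\Delta x\|.\tag{2.5}$$

Together with $b(0)=0$, this bounds $\|b\|_1$ and $\|a\|_1$ by $\mathcal P$.

2) The bounds on the norm and the Lipschitz constant follow from (2.5). Each $b_i$ is a nondecreasing 1-Lipschitz function of $\langle g_i,x\rangle$, so

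$$\|\Delta b\|^2\le\langle G\Delta b,\Delta x\rangle.$$

By (2.3) and (2.5), $\|G\Delta b\|^2=\|\Delta b\|^2+\nu\|\Delta x\|^2$. Thus

$$\langle G\Delta b,\Delta h\rangle\ge\nu\|\Delta x\|^2.$$

Expanding $\|\Delta x\|^2=\|G\Delta b+\Delta h\|^2$ now gives $\|\Delta b\|^2\le(1+\nu)\|\Delta x\|^2$. Proposition 2.2 and (2.3) yield

$$\|G\Delta a\|\le3d\|\Delta x\|,\qquad\langle G\Delta a,G\Delta b\rangle=\nu\|\Delta x\|^2.\tag{2.6}$$

Therefore

$$\begin{aligned}\langle\Delta f,\Delta x\rangle&\ge-3d\|\Delta x\|\|\Delta h\|+K\|\Delta h\|^2+(\mu+\nu)\|\Delta x\|^2\\&\ge\Big(\mu-\frac{9d^2}{4K}+\nu\Big)\|\Delta x\|^2\ge\frac\mu2\|\Delta x\|^2.\end{aligned}$$

3) Write $x-G\zeta_j=G(b-\zeta_j)+h$. The inner product in question is

$$\langle Ga,G(b-\zeta_j)\rangle+\big(\langle Ga,h\rangle+K\|h\|^2\big)+K\langle h,G(b-\zeta_j)\rangle+\mu\langle x,x-G\zeta_j\rangle.$$

The first term is $1+\nu$ by Proposition 2.2. By (2.6), $\|Ga\|\le d+3d^2\le4d^2$, so the second term is at least $-1/4$.

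The coordinates of $G^Tx-b$ have absolute value at most $\tau$, and $\langle G^Tx-b,b\rangle\ge0$. Hence the third term is

$$K\langle G^Tx-b,b-\zeta_j\rangle+\nu\ge-K\tau d+\nu=-1/8+\nu.$$

Since $\|G\zeta_j\|\le d$, the fourth term is at least $-\mu d^2/4=-1/4$. The total is at least $3/8+\nu\ge1/4$. $\square$

Part 3) supplies a direction of descent that uses only one vector $g_j$ beyond those present in $x$. We need to choose this direction in a Lipschitz way. Put $\psi_0=1$, and for $1\le i\le N$ let

$$\psi_i(x)=\Pr\nolimits_{[0,1]}\big(2|\langle g_i,x\rangle|/\tau-1\big).$$

Define

$$\lambda_i=\psi_i\prod_{j>i}(1-\psi_j),\qquad z(x)=\sum_{i=0}^{N-1}\lambda_i(x)G\zeta_{i+1},\qquad u(x)=\Pr\nolimits_{\mathbf B_1}\big(4L(x-z(x))\big).$$

With the constants

$$\gamma=\frac1{32d},\qquad M=\frac{L^2}{4\gamma},\qquad E=M-\gamma,\qquad K_1=\frac{2L^2}{\mu},$$

we split $f$ into two parts:

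$$e(x)=\Pr\nolimits_{\mathbf B_{E-\gamma}}\big(f(x)-Mu(x)\big),\qquad c(x)=f(x)-e(x).$$

For $v\in\mathbb R^n$, write $x=x(v)=\Pr_{\mathbf B_d}v$, and extend $f$ by

$$F(v)=f(x)+K_1(v-x).$$

We call $v$ **unfinished** if $\psi_N(x(v))=0$.

**Proposition 2.4.** *Under (2.2), the maps $c$ and $e$ are $\mathcal P$-Lipschitz, and $F$ is strongly monotone on $\mathbb R^n$ with modulus $\mu/8$. If $v$ is unfinished, then*

$$\|u(x)\|=1,\qquad c(x)=Mu(x),\qquad\langle u(x),v-x\rangle\ge0.\tag{2.7}$$

*Proof.* The numbers $\lambda_0,\dots,\lambda_N$ are the distribution of the last success in independent trials with success probabilities $\psi_i$. Coupling the trials at two points gives $\|\Delta\lambda\|_1\le2\|\Delta\psi\|_1$. By Proposition 2.3, part 1), this is at most $(8s/\tau)\|\Delta x\|$. Hence $z,u,e,c$ are $\mathcal P$-Lipschitz. Also $\|z\|\le d$.

Let $v$ be unfinished, so that $\lambda_N=0$. If $\lambda_i>0$, then $\psi_j<1$, and hence $b_j=0$, for every $j>i$. Averaging part 3) of Proposition 2.3 gives

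$$\langle f(x),x-z(x)\rangle\ge1/4.$$

Thus $1/(4L)\le\|x-z\|\le2d$. So $u$ is the unit vector along $x-z$, and $\langle f,u\rangle\ge4\gamma$. It follows that

$$\|f-Mu\|^2\le L^2-8M\gamma+M^2=M^2-4M\gamma\le(E-\gamma)^2.$$

The projection defining $e$ is therefore inactive, and $c=Mu$. If $v\ne x$, then $\|x\|=d$ and $v-x$ is a positive multiple of $x$. In this case $\langle x-z,x\rangle\ge0$, which completes the proof of (2.7).

For monotonicity, put $o=v-x$. The projection property gives $\langle\Delta x,\Delta o\rangle\ge0$, so

$$\begin{aligned}\langle\Delta F,\Delta v\rangle&\ge\frac\mu2\|\Delta x\|^2-L\|\Delta x\|\|\Delta o\|+K_1\|\Delta o\|^2\\&\ge\frac\mu4\big(\|\Delta x\|^2+\|\Delta o\|^2\big)\ge\frac\mu8\|\Delta v\|^2.\qquad\square\end{aligned}$$

### 2.2. Description of the hard problems and the lower bound.

Let $\rho=16E^{5/2}/(\mu\sqrt\gamma)$. For $\|e\|\le E-\gamma$ and $y\in\mathbb R^n$, put

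$$\Theta(e,y)=E^2\|y\|^2+2\rho\langle e,y\rangle+\rho^2,\qquad H(e,y)=\sqrt{\Theta(e,y)}-\rho.$$

With $x=x(v)$ and $y=w-v$, define

$$\Psi(v,w)=\langle c(x)+K_1(v-x),y\rangle+H(e(x),y).\tag{2.8}$$

The gradient of $H$ at $y=0$ is $e$, while for large $y$ its value hardly depends on $e$. This is how the inexact values will hide the operator $F$.

We next define these values. Let $k=k(v,w)$ be the least integer in $\{0,\dots,N\}$ such that

$$|\langle g_i,v\rangle|\le\sigma\|v\|,\qquad|\langle g_i,w-v\rangle|\le\sigma\|w-v\|\tag{2.9}$$

for all $i>k$. If $k=N$, set $\widetilde\Psi(v,w)=\Psi(v,w)$.

Suppose $k<N$. Since $\sigma d\le\tau/2$, we have $b_i(x)=\psi_i(x)=0$ for all $i>k$. In particular, $v$ is unfinished. Put

$$\tilde e=\sum_{i\le k+1}a_i(b(x))g_i+Kh(x)+\mu x-Mu(x),$$

$$\widetilde\Psi(v,w)=\langle Mu(x)+K_1(v-x),y\rangle+\sqrt{\max\{\Theta(\tilde e,y),0\}}-\rho,\tag{2.10}$$

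where $\Theta(\tilde e,y)$ is given by the same polynomial formula. **The value (2.10) is computed from $v,w,k$ and $g_1,\dots,g_{k+1}$ alone.** All these formulas define Borel functions even if (2.2) fails.

**Proposition 2.5.** *There is a number $\Gamma\le\mathcal P$, independent of $G$, such that under (2.2) the following statements hold.*

**1)** *The function $\Psi$ is convex and infinitely differentiable in $w$, and strongly skew-symmetric with modulus $\mu/16$.*

**2)** *We have $\|D^j_w\Psi\|\le\Gamma$ for $2\le j\le q$, and $\nabla_w\Psi$ is $\Gamma$-Lipschitz in $v$. If $T\ge1$ and $\|v\|\le2T$, then $\|\nabla_w\Psi(v,w)\|\le\Gamma T$.*

**3)** *We have $|\widetilde\Psi-\Psi|\le\Gamma/\sqrt n$ on $\mathbb R^n\times\mathbb R^n$.*

**4)** *If $T\ge7d$ and $v\in\mathbf B_T$ is unfinished, then*

$$\Psi(v,v)-\min_{w\in\mathbf B_T}\Psi(v,w)\ge\gamma T/2.$$

*Proof.* Since $2\rho|\langle e,y\rangle|\le(\|e\|/E)(E^2\|y\|^2+\rho^2)$, we have

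$$\frac\gamma E\big(E^2\|y\|^2+\rho^2\big)\le\Theta(e,y)\le(E\|y\|+\rho)^2.\tag{2.11}$$

Moreover, $\sqrt\Theta$ is the Euclidean norm of

$$\Big(Ey+\rho e/E,\ \ \rho\sqrt{1-\|e\|^2/E^2}\Big)\in\mathbb R^{n+1},$$

which is affine in $y$ and never zero. Hence $H$ is convex and smooth in $y$.

The $j$-th derivative of the Euclidean norm at $\xi\ne0$ is bounded by $C_j\|\xi\|^{1-j}$, with $C_1=C_2=1$. The constants do not depend on the dimension, because the value of this derivative on $j$ vectors involves only a subspace of dimension at most $j+1$. Thus

$$\|D_y^jH\|\le C_jE^j\big(\rho\sqrt{\gamma/E}\big)^{1-j},\qquad\text{in particular}\quad\|\nabla_yH\|\le E,\quad\|D_y^2H\|\le\frac\mu{16}.\tag{2.12}$$

1) We have $H(e,0)=0$ and $\nabla_yH(e,0)=e$. Hence $\Psi(v,v)=0$ and $\nabla_w\Psi(v,v)=F(v)$. By (2.12),

$$\Psi(v,w)\le\langle F(v),w-v\rangle+\frac\mu{32}\|w-v\|^2.$$

Add the same inequality with $v$ and $w$ interchanged. Proposition 2.4 gives

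$$-\Psi(v,w)-\Psi(w,v)\ge\frac\mu{16}\|v-w\|^2.$$

2) The gradient is $\nabla_yH=(E^2y+\rho e)/\sqrt\Theta$. Its derivative in $e$ has norm at most

$$\frac{\rho}{\sqrt\Theta}+\frac{E\rho\|y\|}{\Theta}\le\mathcal P$$

by (2.11). The assertions now follow from (2.8), (2.12) and Proposition 2.4.

3) Only the case $k<N$ needs proof. By (2.7), the linear parts of (2.8) and (2.10) coincide, and

$$e(x)-\tilde e=\sum_{i>k+1}a_i(b(x))g_i.$$

Using (2.9) and then (2.11), we get

$$|\widetilde\Psi-\Psi|\le\frac{|\Theta(e,y)-\Theta(\tilde e,y)|}{\sqrt{\Theta(e,y)}}\le\frac{2\rho\sigma\|a\|_1\|y\|}{\sqrt{\gamma E}\,\|y\|}\le\frac{\mathcal P}{\sqrt n}$$

for $y\ne0$. For $y=0$, both functions vanish.

4) By (2.7) and (2.11),

$$\Psi(v,v+y)\le\langle Mu+K_1(v-x),y\rangle+E\|y\|.$$

If $\|v\|\le T/2$, take $y=-(T/2)u$. By (2.7), the right side is at most $-(M-E)T/2=-\gamma T/2$.

If $\|v\|>T/2$, take $y=-v$. Here $\|v\|-d\ge5$ and $2M\le4K_1$. The right side is therefore at most

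$$\|v\|\big(2M-K_1(\|v\|-d)\big)\le-K_1\|v\|\le-\gamma T/2.\qquad\square$$

We can now state the main theorem.

**Theorem 2.6.** *For every integer $p\ge1$ there is a constant $C=C(p)$ with the following property. Assume that*

**1)** *$d\ge2$ is an integer, $n\ge d^C$, and $0<\sqrt n\,\delta\le d^{-C}$;*

**2)** *$\mathbf W=\mathbf B_1$;*

**3)** *a randomized method uses at most $2^d-2$ values of the data.*

*Then there exist $\Phi\in\mathcal E_p$ and data $\Phi_\delta$ for which the output $\hat v$ satisfies*

$$\operatorname{Gap}(\hat v)\ge d^{-C}\eta\tag{2.13}$$

*with probability at least $1-2^{-d}$.*

*The function $\Phi$ can be taken strongly skew-symmetric, with the Lipschitz constants of $\nabla_w\Phi$ in both arguments at most $d^C$ times the modulus. Both $\Phi$ and $\Phi_\delta$ extend to $\mathbb R^n\times\mathbb R^n$ with (1.3) preserved, and the conclusion holds even if the method may request values anywhere.*

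*Proof.* Put $T=1/r$, with $r$ from (1.6). For $C\ge4q$, condition 1) gives $T\ge7d$. Define

$$\Phi(v,w)=\frac{\Psi(Tv,Tw)}{\Gamma T^q},\qquad\Phi_\delta(v,w)=\frac{\widetilde\Psi(Tv,Tw)}{\Gamma T^q}.$$

If (2.2) holds, Proposition 2.5 shows that $\Phi\in\mathcal E_q\subset\mathcal E_p$ and

$$|\Phi_\delta-\Phi|\le T^{-q}/\sqrt n=\delta.$$

The ratio of the Lipschitz constants of $\nabla_w\Phi$ to the modulus is at most $16\Gamma/\mu$. If $T\hat v$ is unfinished, then

$$\operatorname{Gap}(\hat v)\ge\frac{\gamma\,T^{1-q}}{2\Gamma}=\frac{\gamma\eta}{2\Gamma}\ge d^{-C}\eta.$$

It remains to choose $G$ so that $T\hat v$ is unfinished with high probability.

Draw $g_1,\dots,g_N$ independently and uniformly from the unit sphere, independently of the random seed of the method. Work in the coordinates multiplied by $T$. By adding dummy requests, assume that the method makes exactly $N-1$ requests $(v_t,w_t)$. Regard its output as a last pair, $v_N=w_N=T\hat v$.

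Consider the following simulated run. At step $t\le N$, let $k_t$ be the least integer in $\{0,\dots,t-1\}$ such that $(v_t,w_t)$ satisfies (2.9) for all $k_t<i\le t-1$. For $t<N$, answer the request by the rescaled formula (2.10) with $k=k_t$, setting $b_i=\psi_i=0$ for $i>k_t$.

This answer uses only $g_1,\dots,g_t$. By induction, the pair $(v_t,w_t)$ of the simulated run depends only on the seed and $g_1,\dots,g_{t-1}$. It is therefore independent of each $g_i$ with $i\ge t$.

For a uniform unit vector $g$ and a fixed vector $y$, the spherical cap estimate [17] states that

$$\mathbb P\{|\langle g,y\rangle|>\sigma\|y\|\}\le2e^{-n\sigma^2/2}=2e^{-8d}.$$

Let $\mathcal U$ be the event that (2.2) holds and that, in the simulated run, $(v_t,w_t)$ satisfies (2.9) whenever $i\ge t$. It consists of at most $3N^2$ such inequalities. Hence

$$\mathbb P(\mathcal U)\ge1-6N^2e^{-8d}\ge1-2^{-d}.$$

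On $\mathcal U$ we have $k(v_t,w_t)=k_t<N$ for every $t$. The simulated answers then equal the values of the fixed function $\Phi_\delta$, so the simulated and real runs coincide. Since $k_N<N$, the output is unfinished.

Finally, by averaging, there is a matrix $G$ for which the conditional probability of $\mathcal U$ is at least $1-2^{-d}$. This matrix satisfies (2.2), and it gives the required problem. $\square$

**Corollary 2.7.** *Under conditions 1)–3) of Theorem 2.6, let $\Omega$ be either stabilizer from Section 1, and let $\alpha,\varepsilon\ge0$ satisfy*

$$\varepsilon+4\alpha+2\delta<d^{-C}\eta.$$

*Then, for some problem in $\mathcal E_p$ and some data, the method returns a point satisfying (1.4) with probability at most $2^{-d}$.*

*Proof.* Combine (1.5) and (2.13). $\square$

*Remark 2.8.* The obstacle is the number of values that must be examined. Take a $\delta$-net of $\mathbf W$ with at most $(3/\delta)^n$ points, and minimize

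$$\max_w\,[\Phi_\delta(v,v)-\Phi_\delta(v,w)]$$

with both $v$ and $w$ in the net. This quantity lies between $\operatorname{Gap}(v)-3\delta$ and $\operatorname{Gap}(v)+2\delta$. The gap is 3-Lipschitz by Proposition 3.1 below, so the minimizer has gap at most $8\delta$. For fixed $n$ this search is polynomial in $1/\delta$. A restriction on the dimension in Theorem 2.6 is therefore necessary.

## 3. Regularized projection method.

We now show that the accuracy $\eta$ is attained up to a logarithm. In this section, $\mathbf W$ is any nonempty closed convex subset of $\mathbf B_1$, the function $\Phi$ belongs to $\mathcal E_p$, and

$$0<\sqrt n\,\delta\le q^{-q}.\tag{3.1}$$

Thus $r\le1/q$ and $\eta\le1/2$.

### 3.1. Auxiliary propositions.

Put $F(v)=\nabla_w\Phi(v,v)$. This operator is continuous. Convexity gives

$$\langle F(v),w-v\rangle\le\Phi(v,w)-\Phi(v,v),$$

so $F$ is monotone by (1.2). The equilibrium points are exactly the solutions of the variational inequality for $F$ on $\mathbf W$. They form a nonempty compact convex set, and the normal solution $v_*$ is well defined.

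Let $\xi$ be uniformly distributed in $\mathbf B_1$. For $v\in\mathbf W$, set

$$\bar F(v)=F(v)\quad\text{if }p\ge2,\qquad\bar F(v)=\mathbb E\,F(v+r\xi)\quad\text{if }p=1.$$

**Proposition 3.1.** *The gap is 3-Lipschitz on $\mathbf W$. The operator $\bar F$ is monotone and $(2n/r)$-Lipschitz. For all $v\in\mathbf W$,*

$$\operatorname{Gap}(v)\le\max_{w\in\mathbf W}\langle\bar F(v),v-w\rangle+4\eta,\qquad\langle\bar F(v),v-v_*\rangle\ge-\eta.\tag{3.2}$$

*Proof.* By (2.1), replacing the first argument $v$ by $v'$ in $\Phi(v,v)-\Phi(v,w)$ changes this difference by at most $2\|v-v'\|$. Replacing $\Phi(v',v)$ by $\Phi(v',v')$ changes it by at most $\|v-v'\|$. This proves the first assertion.

If $p\ge2$, then $F$ is 2-Lipschitz, and (3.2) follows from convexity and monotonicity.

Let $p=1$, so that $\eta=r$. Averaging preserves monotonicity. The symmetric difference of the balls of radius $r$ centered at $v$ and $v'$ has relative volume at most $2n\|v-v'\|/r$. Together with $\|F\|\le1$, this gives the Lipschitz bound.

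The convex function $w\mapsto\mathbb E\,\Phi(v,w+r\xi)$ differs from $\Phi(v,w)$ by at most $r$. By (2.1), its gradient at $v$ differs from $\bar F(v)$ by at most $r$. These two facts give the first inequality in (3.2). The second follows by taking expectations in

$$\langle F(v+r\xi),v-v_*\rangle\ge\langle F(v_*),v+r\xi-v_*\rangle-r.\qquad\square$$

**Proposition 3.2.** *There is a constant $C_1=C_1(p)\ge1$ with the following property. For $v\in\mathbf W$ and $0<\kappa<1$, one can compute from $O_p(n^2\eta^{-2}\kappa^{-1})$ values of the data a vector $\widetilde F(v)$ such that*

$$\|\widetilde F(v)-\bar F(v)\|\le C_1\eta\tag{3.3}$$

*with probability at least $1-\kappa$.*

*Proof.* Put $m(t)=\mathbb E\,\nabla_w\Phi(v,v+t\xi)$ for $0\le t\le(q-1)r$. Let $\theta$ be uniform on the unit sphere. For $t>0$, the divergence theorem gives

$$m(t)=\frac n{2t}\,\mathbb E\big[(\Phi(v,v+t\theta)-\Phi(v,v-t\theta))\,\theta\big].\tag{3.4}$$

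Replace $\Phi$ by $\Phi_\delta$ in (3.4), with $t\ge r$. The inner product of the result with any unit vector changes by at most

$$\frac{n\delta}{t}\,\mathbb E|\theta_1|\le\frac{\sqrt n\,\delta}{t}\le\eta.$$

Each sample has norm at most $n(1+\delta/t)\le2n$. By Chebyshev's inequality, an average of $O_p(n^2\eta^{-2}\kappa^{-1})$ samples is within $2\eta$ of $m(t)$ with probability at least $1-\kappa/q$.

For $p=1$, use the estimate of $m(r)$, since $\|m(r)-\bar F(v)\|\le\eta$.

For $p\ge2$, we have $m(0)=\bar F(v)$ and $\|m^{(p-1)}(t)\|\le1$. The finite difference of order $p-1$ therefore satisfies

$$\Big\|\bar F(v)-\sum_{j=1}^{p-1}(-1)^{j-1}\binom{p-1}{j}m(jr)\Big\|\le r^{p-1}=\eta.$$

Substituting the estimates of $m(jr)$ proves (3.3). $\square$

### 3.2. Description of the method and its accuracy.

Set

$$\alpha_0=\eta\log_2(1/\eta),\qquad\alpha_j=2^j\alpha_0,\qquad\ell=2n/r+4,\qquad v_0=0.$$

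Note that $\eta\le\alpha_0<1$. Let $J$ be the first index with $\alpha_J\ge1$. Then $\alpha_J<2$ and $J\le1+\log_2(1/\eta)$.

At stage $j=0,\dots,J$, start from any $x_0\in\mathbf W$ and perform $\lceil16\ell^2\alpha_j^{-2}\ln(2/\eta)\rceil$ iterations

$$x_{k+1}=\Pr\nolimits_{\mathbf W}\Big(x_k-\beta_j\Big[\widetilde F(x_k)+\sum_{i=0}^j\alpha_i(x_k-v_i)\Big]\Big),\qquad\beta_j=\frac{\alpha_j}{4\ell^2}.\tag{3.5}$$

Call the last iterate $v_{j+1}$. The output is $v_\delta=v_{J+1}$. Each estimate $\widetilde F$ uses fresh samples, with $\kappa$ equal to $\delta$ divided by the total number of iterations.

**Theorem 3.3.** *Assume that*

**1)** *$\Phi\in\mathcal E_p$, and $\mathbf W\subset\mathbf B_1$ is nonempty, closed and convex;*

**2)** *the data satisfy (1.3), and (3.1) holds.*

*Then method (3.5) uses at most $(n/\delta)^{C}$ values of the data and projections onto $\mathbf W$, where $C=C(p)$. With probability at least $1-\delta$,*

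$$\operatorname{Gap}(v_\delta)\le C\eta\log_2(1/\eta),\qquad\|v_\delta-v_*\|\le\omega(\delta).\tag{3.6}$$

*For a fixed problem, $\omega(\delta)\to0$ as $\delta\to0$, and $\omega$ does not depend on the choice of the data.*

*Proof.* Since $r,\eta\ge\delta$, the number of operations is as stated. With probability at least $1-\delta$, all the estimates satisfy (3.3). We work on this event and put $\bar\eta=C_1\eta$.

The operator

$$F_j(v)=\bar F(v)+\sum_{i=0}^j\alpha_i(v-v_i)$$

is $\ell$-Lipschitz and strongly monotone with modulus at least $\alpha_j$. Let $z_j$ solve its variational inequality on $\mathbf W$.

During stage $j$, write $\alpha=\alpha_j$, $\beta=\beta_j$ and $R_k=\|x_k-z_j\|$. Since $z_j=\Pr_{\mathbf W}(z_j-\beta F_j(z_j))$, we have

$$\begin{aligned}R_{k+1}^2&\le(1-2\beta\alpha+2\beta^2\ell^2)R_k^2+2\beta\bar\eta R_k+2\beta^2\bar\eta^2\\&\le(1-\beta\alpha/2)R_k^2+2\beta\bar\eta^2/\alpha.\end{aligned}$$

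Thus $R_k^2\le4e^{-k\beta\alpha/2}+4\bar\eta^2/\alpha^2$. By the choice of the number of iterations,

$$\|v_{j+1}-z_j\|\le3\bar\eta/\alpha_j.\tag{3.7}$$

For $j<J$, add the variational inequalities for $z_j$ and $z_{j+1}$, each tested at the other point. Monotonicity of $F_j$ gives

$$\langle z_{j+1}-v_{j+1},z_j-z_{j+1}\rangle\ge0,$$

and hence $\|z_{j+1}-z_j\|\le\|z_j-v_{j+1}\|$. Summing the geometric series in (3.7), we obtain

$$\|z_J-z_j\|\le\frac{6\bar\eta}{\alpha_j}\quad(0\le j\le J),\qquad\|z_J-v_i\|\le\frac{18\bar\eta}{\alpha_i}\quad(1\le i\le J).\tag{3.8}$$

The variational inequality for $z_J$ now implies, for every $w\in\mathbf W$,

$$\langle\bar F(z_J),z_J-w\rangle\le2\sum_{i=0}^J\alpha_i\|z_J-v_i\|\le2\alpha_0+36J\bar\eta.$$

Also $\|v_\delta-z_J\|\le3\bar\eta$. Proposition 3.1 gives the first inequality in (3.6).

For the second, (3.7) and (3.8) give

$$\|v_\delta-z_0\|\le\frac{9\bar\eta}{\alpha_0}=\frac{9C_1}{\log_2(1/\eta)}\longrightarrow0.$$

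The point $z_0$ depends on $\delta$, but not on the data. Its variational inequality and (3.2) yield

$$\operatorname{Gap}(z_0)\le2\alpha_0+4\eta,\qquad\langle z_0,z_0-v_*\rangle\le\eta/\alpha_0.$$

Both right sides tend to zero. Every limit point of $z_0$ is therefore an equilibrium point of norm at most $\|v_*\|$, and so equals $v_*$. We may take $\omega(\delta)=9\bar\eta/\alpha_0+\|z_0-v_*\|$. $\square$

By (1.5), the method also produces the point required in (1.4) whenever $\varepsilon\ge4\alpha+2\delta+C\eta\log_2(1/\eta)$. This complements Corollary 2.7.

To combine the two theorems, take $\mathbf W=\mathbf B_1$. Let $\mathcal R(Q)$ be the infimum of the gaps that a method using at most $Q$ values can guarantee, with probability at least $2/3$, for all problems in $\mathcal E_p$ and all data.

**Corollary 3.4.** *There is a constant $C=C(p)$ with the following property. Let $\delta>0$, let $Q\ge1$ be an integer, and put $d=\lfloor\log_2Q\rfloor+2$. If*

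$$Q\ge(n/\delta)^C,\qquad\min\Big\{n,\frac1{\sqrt n\,\delta}\Big\}\ge d^C,$$

*then*

$$d^{-C}\eta\le\mathcal R(Q)\le C\eta\log_2(1/\eta),\qquad\eta=(\sqrt n\,\delta)^{1-1/\max\{p,2\}}.$$

*Moreover, fix $t>1/2$ and $\kappa>0$, and let $\delta=n^{-t}$. For large $n$, guaranteeing the gap $n^{-\kappa}\eta$ requires at least $\exp(n^{c})$ values, where $c=c(p,t,\kappa)>0$.*

*Proof.* Since $Q\le2^d-2$, the first assertion follows from Theorems 2.6 and 3.3. For the second, apply Theorem 2.6 with $d=\lfloor n^{2c}\rfloor$, where $2cC<\min\{1,\ t-1/2,\ \kappa\}$. $\square$

*Remark 3.5.* The two bounds agree only up to powers of logarithms, and we have not optimized those powers. The lower bound concerns the equilibrium gap, which is the criterion in (1.4), and not the distance to the solution. It remains valid for larger classes, for instance when the constraints are also inexact. The matching upper bound is proved only for $\mathcal E_p$ with an exactly known set $\mathbf W$.
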